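# A Capacity Formula for Multi-Class Crowdsourcing: The Minimax Error of Every Certainty Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data are often labelled by crowds, and the accuracy that can be guaranteed depends on what is assumed about the workers. Minimax rates have so far been derived one model at a time. Mallick's multi-class permutation model constrains only the *certainty matrix*, which records how far each worker favours the true class over its best competitor. We characterise the minimax error of every model given by lower bounds on this matrix. For an arbitrary set of certainty matrices, the error exponent is determined, up to universal constants, by a capacity that measures how little two random members of the set can be made to overlap. The bounds are non-asymptotic and do not depend on the number of classes. For the permutation model with unknown orderings, we obtain a single estimator that matches a local lower bound at every instance, up to such constants and a logarithmic number of items. We also characterise the certainty-weighted risk up to logarithmic factors, and evaluate it for partially ordered workers. Our estimators are not computationally efficient.

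## 1 Introduction

Crowdsourcing replaces one expensive expert label with several cheap and unreliable ones. To combine them well, one needs a model of which workers can be trusted on which items.

In the usual setting, each of $n$ workers is asked, with probability $p$, to assign each of $d$ items to one of $M$ classes. The Dawid–Skene model [3] treats all items of a class alike. Shah, Balakrishnan and Wainwright [2] showed, for two classes, that it is enough to assume orderings of the workers and of the items. Mallick [1] extended their model to $M$ classes by imposing the orderings on a matrix of certainties, leaving the wrong answers otherwise unrestricted. Both papers ask how much accuracy is lost when a restrictive model is replaced by a flexible one.

We answer this question for every set $\mathcal R$ of certainty matrices. For a set $T$ of items, let $R_T$ denote the corresponding columns of $R$, and define

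$$\Psi(\lambda)=\max_{\emptyset\ne T\subseteq[d]}\ \frac{|T|}{d}\Big(\inf_{\mu}\ \mathbb E\,e^{\lambda\langle R_T,R'_T\rangle}\Big)^{-1/|T|}.\tag{1}$$

Here $R,R'$ are independent draws from a finitely supported distribution $\mu$ on $\mathcal R$. For $p\le1/2$ and every $M$, we prove that

$$\tfrac14\,\Psi(Cp)\ \le\ \text{minimax fraction of wrong labels}\ \le\ C\,\Psi(cp)^{0.99},$$

with universal constants $c,C$. No convexity, symmetry or low-rank structure is required of $\mathcal R$. Section 2 describes the model and prior work. Section 3 states the lower bound, the estimator, the upper bound and their consequences. Section 4 contains the proofs, and Section 5 concludes.

## 2 Observation Model and Prior Work

This section fixes the model and the losses, and then reviews earlier results.

### 2.1 Observation Model

A *crowd* consists of true labels $x^*\in[M]^d$, where $M\ge2$, and distributions $Q^*(k,l,\cdot)$ on $[M]$ for each worker $k$ and item $l$. For a known $p\in(0,1]$, we observe independent responses

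$$Y_{kl}=\begin{cases}m&\text{with probability }p\,Q^*(k,l,m),\\0&\text{with probability }1-p.\end{cases}$$

Following [1], the certainty matrix is

$$R^*_{kl}=Q^*(k,l,x_l^*)-\max_{m\ne x_l^*}Q^*(k,l,m).$$

A crowd is *non-adversarial* if $R^*\ge0$. Inequalities between arrays are entrywise, and we say that $A$ *dominates* $B$ if $A\ge B$.

A *model* is any nonempty set $\mathcal R\subseteq[0,1]^{n\times d}$. The class $\mathbb C_M(\mathcal R)$ consists of the crowds whose certainty matrix dominates some member of $\mathcal R$. Thus a model promises a level of competence, which workers may exceed, as in semirandom models [16].

Matrices with identical columns describe the one-coin Dawid–Skene model. The model $\mathcal R_{\rm perm}$ of [1] consists of the matrices whose rows are totally ordered by domination and whose columns are too.

### 2.2 Loss Function for Estimators

Our main loss is the Hamming error $d_H(\hat x,x^*)=\frac1d\sum_l\mathbb 1\{\hat x_l\neq x^*_l\}$, with minimax risk

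$$F_M(\mathcal R,p)=\inf_{\hat x}\ \sup_{\mathbb C_M(\mathcal R)}\mathbb E\,d_H(\hat x,x^*).$$

For models that allow unanswerable items, we also use the certainty-weighted loss

$$L_{R^*}(\hat x,x^*)=\frac1{nd}\sum_{l=1}^d\|R_l^*\|_2^2\,\mathbb 1\{\hat x_l\ne x_l^*\}.$$

For $M=2$, this equals the loss of [2]. It then also equals the $Q^*$-error of [1], which is $\frac1{nd}\sum_{k,l}(Q^*(k,l,x^*_l)-Q^*(k,l,\hat x_l))^2$.

**Remark.** For $M\ge3$, orderings of $R^*$ do not give the rate $1/(np)$ in $Q^*$-error, which is why we weight by certainty. Take $M=3$, $p=1$, $d=n$ and independent uniform labels. Independently for each $(k,l)$, with probability $n^{-1/2}$ let $Q^*(k,l,\cdot)$ be uniform on the true class and one random wrong class. Otherwise let it be uniform on all three classes. Then $R^*=0$, so every worker ordering is correct.

The columns of $Y$ are independent, and the laws of a column under two labels have KL divergence at most $1/2$. Each item is therefore mislabelled with probability bounded below. With probability $1-o(1)$, each of its wrong classes has a gap of $1/2$ for at least $\sqrt n/4$ workers. Hence every estimator has expected $Q^*$-error at least of order $n^{-1/2}$, and bound (10) of [1] cannot hold as stated.

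### 2.3 Prior Work

The relevant work falls into two groups. The first analyses particular crowd models. For Dawid–Skene models there are order-optimal guarantees [4, 5, 6] and exact exponents [7]. Models with worker and task types are studied in [8], and the ranking of workers under monotonicity in [9]. For the binary permutation model, [2] obtains the weighted rate $1/(np)$ up to logarithms. It leaves open local minimax rates and exponents that adapt to the signal. The estimator of [1] needs the worker ordering, at least approximately. We know of no earlier characterisation of the label error that covers arbitrary models.

The second group concerns detecting a structured signal in noise. Exponential moments of overlaps are a standard source of lower bounds there [10, 11, 12]. The converse question goes back to Kahane; see [13], which proves a converse with polynomial moments. Our Lemma 1 is a converse of this type, which we use as a tool and for which we claim no priority. Its first step is the "less noisy" comparison of channels (see [14]). Building estimators from tests is an idea of Le Cam and Birgé [15].

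Our contribution is the passage from detection to $d$ interdependent labelling decisions among arbitrarily many classes, in both directions.

## 3 Main Results

All results are non-asymptotic. The symbols $c,C$ denote positive universal constants, whose values may change between occurrences.

All priors are finitely supported. For a prior $\mu$ on $[0,1]^I$ and a set $\mathcal K\subseteq[0,1]^I$, define the *energy* and *capacity*

$$\mathcal E_\lambda(\mu)=\mathbb E_{\theta,\theta'\sim\mu}\,e^{\lambda\langle\theta,\theta'\rangle},\qquad \operatorname{Cap}_\lambda(\mathcal K)=\sup_{\mu\text{ on }\mathcal K}\frac1{\mathcal E_\lambda(\mu)}.$$

Here $\theta,\theta'$ are independent, and the empty set has capacity $0$. With $\mathcal R_T=\{R_T:R\in\mathcal R\}$, definition (1) reads $\Psi(\lambda)=\max_T\frac{|T|}d\operatorname{Cap}_\lambda(\mathcal R_T)^{1/|T|}$. For $a\ge1$, Jensen's inequality gives

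$$\mathcal E_\lambda(\mu)^a\le\mathcal E_{a\lambda}(\mu),\qquad \operatorname{Cap}_{a\lambda}\le\operatorname{Cap}_\lambda^a,\qquad \mathcal E_\lambda(\mu)\ge e^{\lambda\|\mathbb E\theta\|_2^2}.\tag{2}$$

### 3.1 Lower Bound on Minimax Risk

Fix a nonempty $T\subseteq[d]$ and a prior $\mu$ on $[0,1]^{n\times T}$. Construct a random crowd by drawing $\theta\sim\mu$ and independent uniform labels in $\{1,2\}$ on $T$. On item $l\in T$, worker $k$ chooses the true label with probability $(1+\theta_{kl})/2$, and otherwise the other label in $\{1,2\}$. Thus $R^*_T=\theta$. Outside $T$, fix any labels and response distributions.

**Theorem 1.** *Suppose that $p\theta_{kl}\le1/2$ on the support of $\mu$. For this random crowd, every estimator satisfies*

$$\frac1{|T|}\sum_{l\in T}\mathbb P(\hat x_l\ne x_l^*)\ \ge\ \frac14\,\mathcal E_{Cp}(\mu)^{-1/|T|}.$$

The hypothesis is automatic when $p\le1/2$. Some such condition is needed, since a known perfect worker who labels everything gives zero error.

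### 3.2 Estimation Algorithm

For $\theta\in[-1,1]^I$, let $P^p_\theta$ be the product law on $\{-1,0,1\}^I$ whose $i$th coordinate is $\pm1$ with probability $p(1\pm\theta_i)/2$. Let $P^p_\mu$ be its mixture over $\theta\sim\mu$. The likelihood ratio of $P^p_\mu$ to $P^p_0$ is

$$\Lambda_\mu(v)=\mathbb E_{\theta\sim\mu}\prod_i(1+\theta_iv_i).$$

Write $\mathsf A(P,P')=\int\min(dP,dP')$. This is the smallest sum of the two error probabilities of a test between $P$ and $P'$.

The estimator takes a finite list of *patterns* $(T_j,\mathcal K_j)$, where $T_j\subseteq[d]$ and $\mathcal K_j\subseteq[0,1]^{n\times T_j}$ are nonempty. It has three steps.

1. **Building tests.** Choose a prior $\mu_j$ on the closure of $\mathcal K_j$ that maximises $\mathsf A(P^p_\mu,P^p_0)$. Set $\phi_j=\mathbb 1\{\Lambda_{\mu_j}\ge1\}$.
2. **Comparing labellings.** Let $z,y\in[M]^{T_j}$ differ in every coordinate. Code a response to item $l\in T_j$ as $+1$ if it is $z_l$, as $-1$ if it is $y_l$, and as an independent fair sign if it is any other class. Code missing responses as $0$. Let $S_j(z,y)$ be the probability, over the fair signs, that $\phi_j=1$.
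3. **Eliminating labellings.** Call $x\in[M]^d$ *refuted* if $S_j(z,x_{T_j})\ge1/2$ for some $j$ and $z$. Output any unrefuted labelling, or an arbitrary one if none exists.

The averaging in Step 2 is what removes the dependence on $M$. A rarely chosen class adds little variance to its score, and the classes share a bounded total variance.

### 3.3 Upper Bound on Estimation Error

**Theorem 2.** *For every $M$ and every non-adversarial crowd, the following holds with probability at least*

$$1-32\sum_j3^{|T_j|}\operatorname{Cap}_{p/35}(\mathcal K_j).$$

*For each $j$ such that $R^*_{T_j}$ dominates a member of $\mathcal K_j$, the estimator is correct on at least one item of $T_j$.*

Theorems 1 and 2 combine to give our main result.

**Theorem 3 (capacity formula).** *For all $n,d,M,p$, every model $\mathcal R$ and every $\delta\in(0,1]$,*

$$F_M(\mathcal R,p)\le C\,\Psi(\delta p/70)^{1/(1+\delta)}.$$

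*If $pR_{kl}\le1/2$ for all $R\in\mathcal R$ and all $k,l$, then also*

$$F_M(\mathcal R,p)\ge\tfrac14\,\Psi(Cp).$$

In particular, for every model and every $p$,

$$F_2(\mathcal R,p)\le F_M(\mathcal R,p)\le C\,F_2(\mathcal R,c\delta p)^{1/(1+\delta)}.$$

So the order of the budget needed for a given error exponent does not grow with the number of classes, even by a factor $\log M$.

For a single known ability vector $r$, we have $\Psi(\lambda)=e^{-\lambda\|r\|_2^2}$. The formula therefore extends the "collective intelligence" exponent of the Dawid–Skene literature to all models.

### 3.4 Permutation Models with Unknown Orderings

For $R\in\mathcal R_{\rm perm}$, list the columns from hardest to easiest as $r_1\le\dots\le r_d$. With $\pi$ a uniform permutation of the workers, put

$$\Pi_R(\lambda)=\max_{s\in[d]}\ \frac sd\Big(\mathbb E_\pi\,e^{\lambda s\langle r_s,\pi r_s\rangle}\Big)^{-1/s}.$$

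The expectation is a normalised $n\times n$ permanent. It is the energy of a one-coin Dawid–Skene problem with $s$ items, in which the abilities $r_s$ are known up to their order.

**Theorem 4.** *(a) There is an estimator, depending only on $n,d,M,p$, such that for every crowd with $R^*\in\mathcal R_{\rm perm}$ and every $\delta\in(0,1]$,*

$$\mathbb E\,d_H(\hat x,x^*)\le16\,\Pi_{R^*}(c\delta p)^{1/(1+\delta)}+\frac{C\log(2nd)}d.$$

*(b) Let $R\in\mathcal R_{\rm perm}$ satisfy $pR_{kl}\le1/2$ for all $k,l$. Every estimator, even one that knows $R$, has expected Hamming error at least $\frac14\Pi_R(Cp)$ on some crowd whose certainty matrix lies in $\mathcal R_{\rm perm}$ and dominates a row permutation of $R$.*

Every crowd in (b) has $\Pi_{R^*}\le\Pi_R$, so the two parts bound the same local minimax risk. Keeping only the identity permutation when $s>\log n!$ gives

$$\Pi_R(\lambda)\le\frac{\log n!}d+\frac ed\sum_le^{-\lambda\|r_l\|_2^2}.$$

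With enough items, the estimator thus adapts to the collective intelligence $\|r_l\|_2^2$ of each item.

### 3.5 Certainty-Weighted Risk

Let $\mathcal R_{T,t}$ consist of the members of $\mathcal R_T$ whose columns all have squared norm at least $t$. Call $(T,t)$ *admissible at $\lambda$* if $T\neq\emptyset$ and $\operatorname{Cap}_\lambda(\mathcal R_{T,t})\ge e^{-|T|}$. Let $\Gamma(\lambda)$ be the supremum of $|T|t/(nd)$ over admissible pairs.

**Theorem 5.** *(a) Let $nd\ge2$. Suppose that $\mathcal R$ is closed under multiplication by scalars in $[0,1]$ and under setting columns to zero. Then, for every $M$ and $p$,*

$$c\,\Gamma(p)\le\inf_{\hat x}\ \sup_{\text{crowds with }R^*\in\mathcal R}\mathbb E\,L_{R^*}(\hat x,x^*)\le C\log^2(nd)\,\Gamma(p).$$

*(b) Let $d\ge n\ge2$, $p\ge1/n$ and $w\in[n]$. Let $\mathcal R$ consist of the matrices whose rows can be partitioned into at most $w$ chains under domination. Then*

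$$c\,\frac{\sqrt{\min(w,np)}}{np}\le\Gamma(p)\le C\log^2(n)\,\frac{\sqrt{\min(w,np)}}{np}.$$

Part (b) describes workers ranked by an unknown partial order of width at most $w$. The case $w=1$ contains $\mathcal R_{\rm perm}$. The model of [1] therefore admits the Dawid–Skene rate $1/(np)$ for $L_{R^*}$, up to logarithms, for every $M$ and with no knowledge of either ordering.

## 4 Proofs

We use three standard facts:

- Pinsker's inequality: $1-\mathsf A(P,P')\le\sqrt{D_{KL}(P\|P')/2}$ [18].
- The Bretagnolle–Huber inequality: $\mathsf A(P,P')\ge\frac12e^{-D_{KL}(P\|P')}$ [18].
- Prékopa's theorem: for a standard Gaussian vector $Z$ and a convex set $\mathcal S$, the function $b\mapsto\mathbb P(Z+b\in\mathcal S)$ is log-concave [17].

### 4.1 Proof of Theorem 1

We first show that a prior which is hard to detect has a substantial part of small energy.

**Lemma 1.** *Let $\mu$ be a prior on $[0,1]^I$, let $r\in(0,1]$, and put $\beta=4/\mathsf A(P^r_\mu,P^r_0)$. There is a prior $\nu\le\beta^2\mu$ with $\mathcal E_{r/7}(\nu)\le\beta^5$.*

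*Proof.* Draw $\theta\sim\mu$, and then independent bits $B_i$ with means $\theta_i$. Passing each bit through the channel $W:b\mapsto P^r_b$ produces $P^r_\mu$. Let $G$ be the channel $b\mapsto N(\sigma b,1)$, where $\sigma^2=\log(1+r)$.

*Step 1: Gaussian comparison.* Let $H(f,g)=\int fg/(f+g)$, so that $\mathsf A/2\le H\le\mathsf A$. Take nonzero finite measures $u,v$ on $\{0,1\}$, with total masses $|u|,|v|$. Let $\alpha$ and $\gamma$ be the fractions of the masses of $u$ and $u+v$ that lie at $1$.

For a channel $K$ with output densities $K_0,K_1$, the identity $fg/(f+g)=f-f^2/(f+g)$ gives

$$H(uK,vK)=|u|-\frac{|u|^2}{|u|+|v|}\left(1+(\alpha-\gamma)^2\int\frac{(K_1-K_0)^2}{\gamma K_1+(1-\gamma)K_0}\right).$$

If $\gamma\in\{0,1\}$, then $\alpha=\gamma$ and the integral term is absent. For $W$, the integral is $r/(1-\gamma^2)\ge r$. For $G$, convexity of $1/x$ bounds it by $e^{\sigma^2}-1=r$. Hence $H(uW,vW)\le H(uG,vG)$. This also holds if $u$ or $v$ is zero.

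Replace $W$ by $G$ one coordinate at a time, applying this inequality with the other outputs fixed and then integrating. We obtain

$$\mathsf A\big(\operatorname{law}(Z+\sigma B),\operatorname{law}(Z)\big)\ge2/\beta.\tag{3}$$

*Step 2: Truncation.* The function $\Phi(y)=\mathbb E\exp(\frac\sigma2\langle B,y\rangle-\frac{\sigma^2}8\|B\|_2^2)$ is convex, and $\mathbb E\Phi(Z)=1$. So $\mathcal S=\{\Phi\le\beta\}$ is convex and $\mathbb P(Z\notin\mathcal S)\le1/\beta$. Put $q(b)=\mathbb P(Z+\sigma b\in\mathcal S)$. By (3), $\mathbb Eq(B)\ge1/\beta$.

Let $(\theta',B')$ be an independent copy of $(\theta,B)$, and put $a=\sigma^2/4$. A Gaussian change of measure and the log-concavity of $q$ give

$$\beta\ge\mathbb E[\Phi(Z)^2\mathbb 1_{\mathcal S}(Z)]=\mathbb E\Big[e^{a\langle B,B'\rangle}q\big(\tfrac{B+B'}2\big)\Big]\ge\mathbb E\Big[e^{a\langle B,B'\rangle}\sqrt{q(B)q(B')}\Big].\tag{4}$$

*Step 3: Returning to $\theta$.* Put $h(\theta)=\mathbb E[q(B)^{1/4}\mid\theta]^2$. Then $h\le1$ and $\mathbb Eh\ge(\mathbb Eq(B))^2\ge\beta^{-2}$. By Cauchy–Schwarz,

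$$h(\theta)h(\theta')\le\mathbb E\big[e^{a\langle B,B'\rangle}\sqrt{q(B)q(B')}\,\big|\,\theta,\theta'\big]\cdot\mathbb E\big[e^{-a\langle B,B'\rangle}\,\big|\,\theta,\theta'\big].$$

The last factor equals $\prod_i(1-(1-e^{-a})\theta_i\theta_i')$. By concavity, $1-e^{-a}=1-(1+r)^{-1/4}\ge r/7$, so this factor is at most $e^{-r\langle\theta,\theta'\rangle/7}$. With (4), we get

$$\mathbb E\big[h(\theta)h(\theta')e^{r\langle\theta,\theta'\rangle/7}\big]\le\beta.$$

The prior $\nu=h\mu/\mathbb Eh$ has the required properties. ∎

The next lemma treats one item. We write $-\rho$ for the reflection of a prior $\rho$.

**Lemma 2.** *Let $35p\le1$, let $\rho$ be a prior on $[0,1]^n$, and put $\kappa=D_{KL}(P^{35p}_\rho\|P_0^{35p})$. Then $\mathsf A(P^p_\rho,P^p_{-\rho})\ge\frac12e^{-124\kappa}$.*

*Proof.* Suppose first that $\kappa\le1/8$. By data processing, symmetry and Pinsker's inequality, both $P^p_{\pm\rho}$ are within total variation $1/4$ of $P_0^p$. The claim follows.

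Now let $\kappa>1/8$. By Lemma 1 and the Bretagnolle–Huber inequality, there are $\beta\le8e^\kappa$ and $\nu\le\beta^2\rho$ with $\mathcal E_{5p}(\nu)\le\beta^5$. Write $\Lambda_\pm=\Lambda_{\pm\nu}$, and let $\mathbb E_0$ denote expectation under $P_0^p$. For independent $\theta,\theta',\theta''\sim\nu$, Jensen's inequality and (2) give

$$\mathbb E_0[\Lambda_+\Lambda_-]=\mathbb E\prod_i(1-p\theta_i\theta_i')\ge\mathbb Ee^{-2p\langle\theta,\theta'\rangle}\ge\mathcal E_{2p}(\nu)^{-1}\ge\beta^{-2},$$

$$\mathbb E_0[\Lambda_+^2\Lambda_-]=\mathbb E\prod_i\big(1+p(\theta_i\theta_i'-\theta_i\theta_i''-\theta_i'\theta_i'')\big)\le\mathcal E_p(\nu)\le\beta.$$

The second line uses that each factor is nonnegative. By Cauchy–Schwarz and symmetry,

$$\beta^{-4}\le\mathbb E_0[\min(\Lambda_+,\Lambda_-)]\ \mathbb E_0[\Lambda_+^2\Lambda_-+\Lambda_+\Lambda_-^2]\le2\beta\,\mathsf A(P^p_\nu,P^p_{-\nu}).$$

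Since $\rho\ge\beta^{-2}\nu$, we conclude that

$$\mathsf A(P^p_\rho,P^p_{-\rho})\ge\tfrac12\beta^{-7}\ge\tfrac128^{-7}e^{-7\kappa}\ge\tfrac12e^{-124\kappa}.\qquad∎$$

*Proof of the theorem for $p\le1/70$.* Put $r=35p$, and code the two labels as signs. The responses on $T$ are then $x_l^*V_{kl}$, where $V\sim P^p_\mu$ is independent of the labels. Generate $V$ by randomly erasing entries of $U\sim P^r_\mu$.

To estimate $x_l^*$, give the estimator all other labels and all other columns of $U$ and $V$. Let $\rho_l$ be the conditional law of the column $\theta_l$ given the other columns of $U$. Put $\kappa_l=D_{KL}(P^r_{\rho_l}\|P^r_0)$. The remaining task is to distinguish $P^p_{\rho_l}$ from $P^p_{-\rho_l}$, so Lemma 2 gives

$$\mathbb P(\hat x_l\ne x_l^*)\ge\tfrac14\,\mathbb Ee^{-124\kappa_l}.\tag{5}$$

We must bound how much the items help one another. Let $X\sim P^1_\mu$. For $\Omega\subseteq[n]\times T$, put $f(\Omega)=|\Omega|\log2-\operatorname{Ent}(X_\Omega)$, where Ent is Shannon entropy. Conditioning reduces entropy, so the increment $f(\Omega\cup\{i\})-f(\Omega\setminus\{i\})$ is nondecreasing in $\Omega$.

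Let $\Omega_t$ contain each pair independently with probability $t$. Put $D(t)=\mathbb Ef(\Omega_t)=D_{KL}(P^t_\mu\|P^t_0)$. Its derivative

$$D'(t)=\sum_i\mathbb E\big[f(\Omega_t\cup\{i\})-f(\Omega_t\setminus\{i\})\big]$$

is therefore nondecreasing. Write $I_l=[n]\times\{l\}$. The chain rule and the monotonicity of increments give

$$\mathbb E\kappa_l=\mathbb E\big[f(\Omega_r)-f(\Omega_r\setminus I_l)\big]\le\sum_{i\in I_l}\mathbb E\big[f(\Omega_r)-f(\Omega_r\setminus\{i\})\big].$$

Summing over $l$, we obtain

$$\sum_{l\in T}\mathbb E\kappa_l\le rD'(r)\le D(2r)\le\log\int\Lambda_\mu^2\,dP_0^{2r}=\log\mathbb E\prod_i(1+2r\theta_i\theta'_i)\le\log\mathcal E_{2r}(\mu).$$

Average (5) over $l$ and apply Jensen's inequality. This gives the lower bound $\frac14\mathcal E_{70p}(\mu)^{-124/|T|}$, and (2) puts it in the stated form.

*Larger $p$.* If $1/70<p\le1/2$, replace each worker by 70 conditionally independent copies, each sampled at rate $p/35$. At least one copy answers with probability at least $1-e^{-2p}\ge p$. Keeping the first answer, and erasing it with a suitable probability, simulates the original data. Overlaps are multiplied by 70, so the previous case applies with $C$ doubled.

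If $p>1/2$, start from sampling rate $1/2$ and certainties $2p\theta\le1$. Fill each missing response with a fair sign with probability $2p-1$. This again simulates the original data, and at most doubles $C$ once more. ∎

### 4.2 Proof of Theorem 2

The main step is a maximal inequality over all $(M-1)^{|T|}$ wrong labellings, with a bound that does not involve $M$.

**Lemma 3.** *Let $J\subseteq[n]\times T$ and $x\in[M]^T$. For $i=(k,l)\in J$, let $Y_i$ be independent, with laws $q_i$ on $[M]$ satisfying $q_i(x_l)=\max_mq_i(m)$. For $z$ differing from $x$ in every coordinate, put*

$$V_i^z=\mathbb 1\{Y_i=z_l\}-\mathbb 1\{Y_i=x_l\}.$$

*Let $f:\{-1,1\}^J\to[0,1]$ be nondecreasing, and let $\bar f$ be its multilinear extension. Then, for a vector $\xi$ of independent fair signs,*

$$\mathbb E\max_z\bar f(V^z)^2\le3^{|T|}\,\mathbb Ef(\xi).$$

*Proof.* With independent uniform variables $\omega_i\in[0,1]$, define

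$$W_i^z=\mathbb 1\{Y_i=z_l\}-\mathbb 1\{Y_i=x_l,\ \omega_i\le q_i(z_l)/q_i(x_l)\}.$$

Since $V^z\le W^z$, we have $0\le\bar f(V^z)\le\bar f(W^z)$. For fixed $z$, the coordinates of $W^z$ are independent and centred, with variances $2q_i(z_l)\le1$.

Expand $\bar f(v)=\sum_{A\subseteq J}\hat f(A)\prod_{i\in A}v_i$. For $U\subseteq T$, let $\mathcal A_U$ be the family of sets $A$ that meet exactly the columns in $U$. Let $f_U$ be the sum of the corresponding terms. Then $f_U(W^z)$ depends on $z$ only through $z_U$, and orthogonality gives

$$\sum_{z_U}\mathbb Ef_U(W^z)^2=\sum_{A\in\mathcal A_U}\hat f(A)^2\prod_{l\in U}\Big(\sum_{m\ne x_l}\ \prod_{i\in A\cap I_l}2q_i(m)\Big)\le2^{|U|}\sum_{A\in\mathcal A_U}\hat f(A)^2.$$

For the inequality, keep just one factor of each innermost product and then sum over $m$.

Since $\sum_U2^{|U|}=3^{|T|}$, Cauchy–Schwarz gives

$$\max_z\bar f(W^z)^2\le3^{|T|}\sum_U2^{-|U|}\sum_{z_U}f_U(W^z)^2.$$

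Take expectations and use $\sum_A\hat f(A)^2=\mathbb Ef(\xi)^2\le\mathbb Ef(\xi)$. ∎

Now fix a pattern and drop the index $j$.

*The test.* The mixtures $P^p_\mu$ over the closure of $\mathcal K$ form a compact convex set in finite dimension. So the maximum $\eta$ in Step 1 of the algorithm is attained by a finitely supported prior $\mu$. Taking closures does not change capacity. Lemma 1 and (2) give a prior $\nu$ with $\mathcal E_{p/35}(\nu)\le4/\eta$, so

$$\eta\le4\operatorname{Cap}_{p/35}(\mathcal K).\tag{6}$$

Write $\mathbb E_\theta$ for expectation under $P^p_\theta$. By the minimax theorem, some randomised test $\psi$ satisfies $\mathbb E_0\psi+\mathbb E_\theta(1-\psi)\le\eta$ for all $\theta$ in the closure of $\mathcal K$. Averaging over $\mu$ shows that $\psi$ is an optimal test between $P^p_0$ and $P^p_\mu$. It therefore vanishes almost everywhere on $\{\Lambda_\mu<1\}$, which means $\psi\le\phi$. Also $\phi\le\min(1,\Lambda_\mu)$. Hence

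$$\mathbb E_0\phi\le\eta,\qquad\mathbb E_\theta(1-\phi)\le\eta\quad\text{for all }\theta\in\mathcal K.\tag{7}$$

The test $\phi$ is nondecreasing, because $\mu$ is supported on nonnegative arrays.

*The truth is not refuted.* Condition on the set $\Omega$ of observed pairs in $[n]\times T$. Apply Lemma 3 with $J=\Omega$, taking $f$ to be $\phi$ with the unobserved coordinates set to zero. Averaging over fair signs is the same as evaluating the multilinear extension at zero in those coordinates. So $S(z,x_T^*)=\bar f(V^z)$. Averaging over $\Omega$ and using (7), we get

$$\mathbb E\max_zS(z,x_T^*)^2\le3^{|T|}\eta.\tag{8}$$

*Labellings that are wrong throughout $T$ are refuted.* Suppose that $R_T^*\ge\theta\in\mathcal K$. By the definition of certainty, we can write

$$Q^*(k,l,\cdot)=\theta_{kl}\,\delta_{x^*_l}+(1-\theta_{kl})\,q_{kl},$$

where $x_l^*$ is still a mode of $q_{kl}$. Generate each response from this mixture. Condition on $\Omega$ and on the set $\Omega'\subseteq\Omega$ of responses drawn from the point mass.

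Apply Lemma 3 on $J=\Omega\setminus\Omega'$ to the nondecreasing function

$$f(v)=1-\phi(\,1\text{ on }\Omega',\ -v\text{ on }J,\ 0\text{ elsewhere}\,).$$

Here $\bar f(V^z)=1-S(x_T^*,z)$, and the average of $\mathbb Ef(\xi)$ over $(\Omega,\Omega')$ is $\mathbb E_\theta(1-\phi)$. Thus

$$\mathbb E\max_z\big(1-S(x_T^*,z)\big)^2\le3^{|T|}\eta.\tag{9}$$

By Markov's inequality, each maximum in (8) and (9) is below $1/4$, except with probability at most $4\cdot3^{|T|}\eta$. Sum these probabilities over the patterns and use (6).

Outside the exceptional event, $x^*$ is unrefuted, so the output is unrefuted too. For each $j$ in the statement, $x^*$ refutes every labelling that is wrong throughout $T_j$. The output is therefore correct somewhere in $T_j$. ∎

### 4.3 Proof of Theorem 3

For the lower bound, apply Theorem 1 to any $T$ and any prior on $\mathcal R_T$, making all workers perfect outside $T$. The resulting crowds lie in $\mathbb C_M(\mathcal R)$. Then optimise over $T$ and the prior.

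For the upper bound, put

$$\varepsilon=\Psi(\delta p/70),\qquad\tau=\varepsilon^{1/(1+\delta)},\qquad s=\lceil\tau d\rceil.$$

We may assume $3e\tau\le1$, since otherwise the bound is trivial. Use the patterns $(T,\mathcal R_T)$ with $|T|=s$. There are at most $(e/\tau)^s$ of them. By (1) and (2), each satisfies

$$\operatorname{Cap}_{p/35}(\mathcal R_T)\le(\varepsilon d/s)^{2s/\delta}\le(\varepsilon/\tau)^{2s/\delta}=\tau^{2s}.$$

The failure probability in Theorem 2 is thus at most $32(3e\tau)^s\le96e\tau$. Outside that event, every set of $s$ items contains a correct label, so there are at most $s-1\le\tau d$ errors. The risk is at most $(1+96e)\tau$. ∎

### 4.4 Proof of Theorem 4

For $u\in[0,1]^n$, write $g_\lambda(u)=\mathbb E_\pi e^{\lambda\langle u,\pi u\rangle}$.

*Part (b).* Let $T$ contain the $s$ hardest items, and let $\mu$ be the law of $\pi R_T$. Every column of $R_T$ is at most $r_s$, so $\mathcal E_\lambda(\mu)\le g_{\lambda s}(r_s)$. Apply Theorem 1 with perfect workers outside $T$. The resulting certainty matrices lie in $\mathcal R_{\rm perm}$ and dominate $\pi R$. Maximising over $s$ proves (b).

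*Part (a).* Let $\mathcal K(u,T)$ consist of the matrices on $[n]\times T$ whose columns all equal the same rearrangement of $u$. The energy

$$\mathcal E_\lambda(\mu)=\sum_{j\ge0}\frac{\lambda^j}{j!}\,\|\mathbb E\theta^{\otimes j}\|_2^2$$

is convex in $\mu$ and invariant under row permutations. The uniform prior therefore minimises it, and

$$\operatorname{Cap}_\lambda(\mathcal K(u,T))=1/g_{\lambda|T|}(u).\tag{10}$$

We next reduce to a short list of vectors $u$. A *profile* is a nonincreasing vector that is constant on each block $\{k:\lceil\log_2k\rceil=j\}$, and whose entries are $0$ or powers of two in $[1/n,1]$. There are at most $\log_2n+2$ blocks and at most as many values. Hence there are at most $16n^2$ profiles.

Given a nonincreasing $v\in[0,1]^n$, set $v_k=0$ for $k>n$. Let $u_k$ be the largest allowed value not exceeding $v_{2^{\lceil\log_2k\rceil}}$. Then $u$ is a profile and $u\le v$. Since $2^{\lceil\log_2j\rceil}\le2j-1$, we also have $v_k\le2u_{\lceil k/2\rceil}+2/n$.

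Treating odd and even $k$ separately, we find rearrangements $u',u''$ of $u$ such that $y=\min(v,2u'+2u'')$ satisfies $0\le v-y\le2/n$. Consequently,

$$\langle v,\pi v\rangle\le4+\langle y,\pi y\rangle\le4+4\langle u'+u'',\pi(u'+u'')\rangle.$$

The last inner product is a sum of four terms, each distributed as $\langle u,\pi u\rangle$. Hölder's inequality gives

$$g_\lambda(v)\le e^{4\lambda}g_{16\lambda}(u).\tag{11}$$

Run the estimator with every pattern $(T,\mathcal K(u,T))$ such that $u$ is a profile and

$$\binom d{|T|}3^{|T|}\operatorname{Cap}_{p/35}(\mathcal K(u,T))\le(nd)^{-2}.\tag{12}$$

Summing over profiles and sizes of $T$, the failure probability in Theorem 2 is at most $512/d$.

Now put

$$\lambda=\delta p/560,\quad\varepsilon=\Pi_{R^*}(\lambda),\quad\tau=\varepsilon^{1/(1+\delta)},\quad s=\lceil8\tau d+2\log(nd)\rceil.$$

If $s>d$, the claim is trivial. Otherwise let $r_s$ be the $s$th hardest column of $R^*$, and let $u$ be the profile obtained from its decreasing rearrangement. For $|T|=s$, equations (2), (10) and (11) give

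$$\operatorname{Cap}_{p/35}(\mathcal K(u,T))\le g_{16\lambda s}(u)^{-1/\delta}\le e^s(\varepsilon d/s)^{s/\delta}.$$

The left side of (12) is therefore at most

$$\big(3e^2(\tau d/s)^{1+1/\delta}\big)^s\le(3e^2/64)^s\le e^{-s}\le(nd)^{-2}.$$

So all these patterns are on the list. On the good event, fewer than $s$ of the items whose columns dominate $r_s$ are mislabelled. There are at most $s-1$ other items. The risk is thus at most $2(s-1)/d+512/d$, which proves (a). ∎

### 4.5 Proof of Theorem 5

*Part (a), lower bound.* Let $(T,t)$ be admissible at $p$. Choose a prior $\mu$ on $\mathcal R_{T,t}$ with $\mathcal E_p(\mu)\le e^{2|T|}$. Scale its matrices by $C^{-1/2}$, where $C\ge4$ is the constant of Theorem 1. Let workers guess uniformly outside $T$.

The resulting certainty matrices lie in $\mathcal R$. By Theorem 1, any estimator makes at least $|T|/(4e^2)$ errors on $T$ in expectation. Each costs at least $t/(Cnd)$.

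*Part (a), upper bound.* Scaling matrices by $a^{-1/2}$ shows that $\Gamma(\lambda/a)\le a\Gamma(\lambda)$ for $a\ge1$. Let $t_0\le n$ be the supremum of the squared column norms in $\mathcal R$. We may assume $t_0>0$. Point masses on single, suitably scaled columns give

$$\Gamma(p)\ge\frac{\min(t_0,1)}{nd}\ge\frac{t_0}{n^2d}.\tag{13}$$

Put $t_j=2^{-j}t_0$ for $1\le j\le j_0=\lceil\log_2(nd)\rceil$, and put $a=C\log(nd)$. Use every nonempty pattern $(T,\mathcal R_{T,t_j})$ with $|T|t_j/(nd)>35a\,\Gamma(p)$.

These pairs are not admissible at $p/(35a)$. By (2), their capacities at $p/35$ are at most $e^{-a|T|}$. For large enough $C$, the failure probability is at most

$$32j_0\sum_{s\ge1}(3de^{-a})^s\le1/(nd).$$

On the good event, let $E_j$ be the set of mislabelled items with $\|R_l^*\|_2^2\ge t_j$. The pair $(E_j,\mathcal R_{E_j,t_j})$ cannot be on the list, so $|E_j|t_j/(nd)\le35a\,\Gamma(p)$. Summing over levels, the items with squared norm at least $t_{j_0}$ contribute at most $70aj_0\Gamma(p)$ to the loss.

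The remaining items contribute at most $t_0/(n^2d)$. The failure event adds at most the same amount to the expectation. Now apply (13).

*Part (b), lower bound.* Put $a=\lfloor\sqrt{\min(w,np)}\rfloor$ and $b=\lfloor1/p\rfloor$. Form $a$ bundles, each containing $a$ groups of $b$ workers. Independently for each item and bundle, give one uniformly chosen group certainty $1/2$. Set all other entries to zero.

Rows in a group are equal, and zero rows can join any chain, so $a^2\le w$ chains suffice. Each column has squared norm $ab/4$. The overlap of two draws is $b/4$ times a $\mathrm{Binomial}(ad,1/a)$ variable. The energy at $p$ is therefore at most $\exp(d(e^{1/4}-1))\le e^d$. Hence $\Gamma(p)\ge ab/(4n)$, as required.

*Part (b), upper bound.* Let $(T,t)$ be admissible at $p$, with $t>0$. Choose $\mu$ on $\mathcal R_{T,t}$ with $\mathcal E_p(\mu)\le e^{2|T|}$. Every column has $\ell_1$ norm at least $t$, so $\|\mathbb E\theta_l\|_2^2\ge t^2/n$. By (2), $pt^2/n\le2$. This proves $\Gamma(p)\le\sqrt{2/(np)}$.

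For the bound involving $w$, fix for each $\theta$ in the support a partition of its rows into at most $w$ decreasing chains. There are at most $n^{2n}$ such ordered partitions. Put $\ell=1+\lfloor\log_2n\rfloor$.

For a column $\theta_l$ and a power of two $b\le n$, let $v^b\in[0,1]^w$ list the entries at position $b$ of the chains, with zero for shorter chains. Then $t\le\|\theta_l\|_2^2\le\sum_bb\|v^b\|_2^2$. So some $b$ has $b\|v^b\|_2^2\ge t/\ell$.

For this $b$, consider the quantity $\langle\theta_l,\mathbb 1_S\rangle^2/|S|$ for two sets $S$ of workers:

- If $S$ consists of the first $b$ workers of a chain maximising $v^b$, it is at least $b\|v^b\|_\infty^2$.
- If $S$ consists of the first $b$ workers of every chain of length at least $b$, it is at least $b\|v^b\|_1^2/w$.

The product of these two bounds is at least $b^2\|v^b\|_2^4/w$. So one of the two sets, say $S_l$, gives a value of at least $t/(\ell\sqrt w)$.

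The sequence $(S_l)_{l\in T}$ takes at most $N=n^{2n}(\ell(w+1))^d$ values. Condition $\mu$ on its most likely value. This multiplies the energy by at most $N^2$. By Cauchy–Schwarz, each column of the conditional mean has squared norm at least $t/(\ell\sqrt w)$. By (2) and $d\ge n$,

$$\frac{p|T|t}{\ell\sqrt w}\le2|T|+2\log N\le Cd\ell.$$

Therefore $\Gamma(p)\le C\ell^2\sqrt w/(np)$. ∎

## 5 Conclusion

One capacity determines the minimax error exponent of every certainty model, up to universal constants and independently of the number of classes. The statistical cost of relaxing an assumption about the crowd can therefore be found by an overlap calculation. For permutation models, this gives local rates that are attained without knowing either ordering.

The constants in our exponents are not sharp. Because the Hamming classes allow workers to exceed their promised certainty, the formula does not credit what easy items might reveal about workers in a model with exactly prescribed certainties. Our estimators also use exhaustive search, and we leave open which models admit polynomial-time estimators attaining the formula.
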